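\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tc}[1]{\textup{\texttt{#1}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\All}{\mathsf{A}}
\newcommand{\back}{\blacklozenge}
\newcommand{\Comp}{\tc{Comp}}
\newcommand{\Bound}{\tc{Bound}}

\title{Proofs With Bound Nominals: How Far the Hybrid-Free Certificate for Higher-Order Modal Logic Can Be Relaxed}
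\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benzm\"uller certifies a proof in the shallow embedding of higher-order modal logic by checking
that the propositions and properties it uses are terms of the modal object language. This article
asks which further instances of comprehension such a certificate could admit without admitting a
new sentence of that language.

In the logics of the modal cube, \textsf{K}, \textsf{KB}, \textsf{S4} and \textsf{S5} among them,
it can admit every choice-free higher-order definition whose parameters have types of the object
language. Such a definition may quantify over worlds, equate them and mention accessibility. No
new sentence follows, from any set of axioms in a countable signature.

Two constructions limit this improvement. First, a world cannot be admitted as a parameter at any
predicate type other than those built from the truth values alone. For sets of individuals, $k+1$
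world parameters prove more than $k$, for every $k$, even given choice at all types of the object
language and the axioms of the second variant of G\"odel's ontological argument. Second, the
improvement fails on the frames of \textsf{S4.2}. One definition with bound worlds only proves
from confluence a sentence that is false in a general model on a confluent partial order.
\end{abstract}

\section{Introduction}

In~\cite{PWN}, Benzm\"uller audits the proofs that he and Scott gave for variants of G\"odel's
ontological argument~\cite{Notes}. Those proofs are carried out in classical higher-order logic
(HOL), with modal propositions represented as predicates on worlds. They can therefore use
witnesses for which the modal object language $\LL$ has no term, such as the nominal
$\lambda u.\ u=w$. He shows that a proof all of whose terms at the relevant positions belong to
$\LL$ establishes its conclusion in every \emph{$\LL$-general model}, a model whose domains are
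required to be closed under $\LL$ only. He also shows that some restriction is needed: the nominal
proves that every world lies in an atom, and this fails in an $\LL$-general
model~\cite[Sect.~8.3]{PWN}.

Much lies between the terms of $\LL$ and that nominal. The witness
\[
\lambda u.\ \exists v\,v'.\ u\,r\,v\wedge u\,r\,v'\wedge v\neq v'
\]
is refused for three reasons: it equates worlds, it mentions the accessibility relation $r$, and it
relates several worlds. But all its worlds are bound. The witness $\lambda x.\ \varphi\,x\,w$, the
extension of a property at $w$, has a free world. But it is only a set of individuals, and the
witness criterion of~\cite[Def.~1]{PWN} does not examine that type. The question of this article is
which of these witnesses prove new sentences of $\LL$.

Following~\cite[Sect.~3]{PWN}, the use of a witness is treated as an instance of comprehension, so
that a relaxed certificate is a comprehension scheme (Section~\ref{sec:schemes}). The article makes
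three contributions:
\begin{enumerate}
\item a conservativity theorem. Comprehension for choice-free higher-order conditions, with
  parameters of types of $\LL$ only, adds no sentence of $\LL$ to any theory in a countable
  signature. This holds under any combination of seriality, reflexivity, symmetry, transitivity
  and Euclideanness (Theorem~\ref{thm:bound}). The witnesses in question cannot in general be
  rewritten in $\LL$ (Example~\ref{ex:notdef});
\item a lower bound on the number of world parameters. For every $k$, some sentence follows from
  comprehension for sets of individuals with $k+1$ free worlds and does not follow with $k$, however
  many bound worlds are used (Theorem~\ref{thm:hierarchy}). For propositions, by contrast, one free
  world is as strong as any number. One free world is harmless only at those predicate types that
  are built from the truth values alone (Proposition~\ref{prop:types}); and
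\item a counterexample for \textsf{S4.2}. With confluence among the frame postulates, one witness
  with three quantified worlds, no free world and no equation proves a sentence that fails in an
  $\LL$-general model on a confluent partial order (Theorem~\ref{thm:conf}).
\end{enumerate}
All countermodels satisfy the axiom of choice at every type of $\LL$, so none of the separations
is due to the host's having choice. The role of atoms and the independence of extensional
comprehension go back to Fine~\cite{Fine} and Gallin~\cite{Gallin}.
Section~\ref{sec:place} says what else is taken from earlier work.

\section{The object language and its models}
\label{sec:setting}

\subsection{General and algebraic models}

The types of $\LL$ are built by $\to$ from $e$ (individuals), $o$ (truth values) and $\sigma$
(modal propositions). A \emph{predicate type} is one that ends in $o$ or in $\sigma$. Terms are
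simply typed $\lambda$-terms over a countable signature, which includes the existence predicate.
The logical constants are the Boolean connectives on $o$ and on $\sigma$, the quantifiers at every
type with values in $o$ and in $\sigma$, equality at every type, $\Box:\sigma\to\sigma$, and the
lifting of a truth value to $\top$ or $\bot$. The lifting is left unwritten. The global modality
$\All\varphi$ is $\varphi=\top$. A \emph{sentence} is a closed term of type $\sigma$.

An \emph{$\LL$-general model} consists of a Kripke frame $(W,r)$, nonempty domains $P_\alpha$ and
an interpretation of the signature. Here $P_o$ is the set of the two truth values,
$P_\sigma\subseteq 2^W$, and $P_{\alpha\to\beta}$ is a set of functions from $P_\alpha$ to
$P_\beta$. The logical constants have their Kripke meaning, with quantifiers ranging over the
domains, and every term must denote in the domain of its type under every assignment. A sentence
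\emph{holds} if it is true at all worlds.

An \emph{algebraic model} is defined likewise, but without a frame. Now $P_\sigma$ is a nontrivial
Boolean algebra $B$, the box is an operation on $B$, and $\forall x.\,Fx$ denotes the infimum of the
values of $F$. A sentence holds if its value is $1$. A set or relation is \emph{internal} if its
characteristic function lies in a domain. An internal $\mathcal X\subseteq B$ has a join, the value
of $\exists p.\ \mathcal Xp\wedge p$. The model is \emph{additive} if $\Diamond$ preserves the joins
of internal sets. Every $\LL$-general model is an additive algebraic model, since these joins are
unions there.

A \emph{point} is an ultrafilter on $B$ that meets every internal set whose join it contains. For
points $U,V$ write $U\prec V$ if $b\in V$ implies $\Diamond b\in U$.

\begin{lemma}[change of worlds]
\label{lem:worlds}
Let $\Alg$ be an algebraic model, $(W,r)$ a frame, and $U_w$ a point of $\Alg$ for each $w\in W$.
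Suppose that
\begin{enumerate}
\item[(i)] every $b\neq0$ lies in some $U_w$;
\item[(ii)] if $w\,r\,v$ then $U_w\prec U_v$;
\item[(iii)] if $\Diamond b\in U_w$ then $b\in U_v$ for some $v$ with $w\,r\,v$.
\end{enumerate}
Then $h(b)=\{w\mid b\in U_w\}$ extends to an isomorphism of $\Alg$ with an $\LL$-general model on
$(W,r)$. In particular the same sentences hold in both.
\end{lemma}

\begin{proof}
By (i), $h$ is a Boolean embedding. By (ii) and (iii) it commutes with $\Diamond$. Since the $U_w$
are points, it sends internal joins to unions and internal meets to intersections. The range of any
$F\in P_{\alpha\to\sigma}$ is internal, so $h$ respects the quantifiers. Transport the higher
domains and the signature along $h$, keeping $P_e$ and $P_o$. Every logical constant then has its
Kripke meaning.
\end{proof}

\subsection{Models from forcing}
\label{sec:ground}

Fix a countable structure $\MM$ that is elementarily equivalent to $(V_{\omega_2},\in)$ and has a
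nonstandard natural number. It exists by compactness and the L\"owenheim--Skolem theorem. Inside
$\MM$ take a nonempty set of individuals, a partial order $\QQ$, its regular open algebra $B$, an
operation $\Diamond$ on $B$, and all functions at the higher types. Seen from outside, this is a
countable algebraic model, whose internal sets are those of $\MM$. It satisfies \tc{AC}, the set of
the sentences
\[
\exists\varepsilon{:}(\alpha\to o)\to\alpha.\ \forall X\,x.\ Xx\supset X(\varepsilon X).
\]
A filter on $\QQ$ is \emph{generic} if it meets all dense sets of $\MM$. Every condition lies in a
generic filter, and the regular open sets that a generic filter meets form a point. That point
contains the regular open hull of an open set $O\in\MM$ exactly if the filter meets $O$. These are
the usual density arguments~\cite[Ch.~14]{Jech}, and they do not need $\MM$ to be well-founded.

Call such a model \emph{collapsed} if its individuals are the natural numbers of $\MM$, all of them
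exist everywhere, $\Diamond$ is the identity, and positivity is interpreted by
$\Pos\varphi=\varphi\,0$. A collapsed model satisfies the axioms of variant~2 of G\"odel's
argument~\cite[Sect.~2.1]{PWN}. Indeed, the properties of $0$ are closed under conjunctions
(\tc{Ax1}, \tc{Ax1Gen}) and under inclusion (\tc{Ax4}), and they include exactly one of a property
and its complement (\tc{Ax2a}). Every truth is necessary, which gives \tc{Ax2b}. An essence of $x$
is a property of $x$, hence necessarily exemplified, so everything has necessary existence, which
gives \tc{Ax3}. Write $T_0$ for these axioms together with \tc{AC}.

\section{Bound and free worlds}
\label{sec:schemes}

The language $\HH$ below separates two things that the embedding identifies: a set of worlds of
which the host can speak, and a proposition over which the object language quantifies.

The \emph{sorts} of $\HH$ are the sort $i$ of worlds, the types of $\LL$, and a relation sort
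$\langle\rho_1,\dots,\rho_n\rangle$ for any sorts $\rho_1,\dots,\rho_n$, $n\geq1$. The atomic
formulas are the terms of $\LL$ of type $o$; the formulas $t\,u$, ``$t$ is true at $u$'', for a term
$t$ of $\LL$ of type $\sigma$; the formulas $u=v$ and $u\,r\,v$; and $R(z_1,\dots,z_n)$ for variables
of matching sorts. Formulas are built from these by the connectives and by quantifiers at all
sorts. There is no choice operator on worlds or relations.

A \emph{hybrid structure} is an $\LL$-general model together with a domain of relations for each
relation sort, containing every relation that $\HH$ defines with parameters. Any $\LL$-general
model becomes a hybrid structure if all relations are admitted. A definable set of worlds need not
belong to $P_\sigma$; that it does is what comprehension asserts.

\begin{definition}[comprehension with $k$ free worlds]
\label{def:comp}
Let $\alpha=\alpha_1\to\dots\to\alpha_n\to\sigma$ with $n\geq0$. The scheme $\Comp(\alpha,k)$
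consists of the universal closures of the formulas
\[
\exists F{:}\alpha.\ \forall\bar x\,u.\ (F\bar x)\,u\leftrightarrow A.
\]
Here $A$ is a formula of $\HH$ without $F$, and its free variables other than $\bar x,u$ are
variables of types of $\LL$ and at most $k$ world variables. If $\alpha$ ends in $o$, the scheme is
the same without $u$. \emph{Bound comprehension}, \Bound, is $\Comp(\alpha,0)$ for all predicate
types $\alpha$.
\end{definition}

A collection of sentences, frame conditions and schemes \emph{yields} a sentence $\varphi$ if
$\varphi$ holds in every hybrid structure that satisfies the collection. Hybrid structures are, up
to isomorphism, the models of a many-sorted first-order theory, so this relation is compact and
coincides with derivability. With no scheme it is consequence over $\LL$-general models, which is
what the certificate of~\cite{PWN} guarantees.

Over standard models a bound world can be replaced by a bound atomic proposition. Over general
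models there is no such replacement, even if the propositions separate the worlds.

\begin{example}[a bound witness that is not definable in $\LL$]
\label{ex:notdef}
Take the collapsed model over Cohen forcing. Let $W$ consist of all generic $0$-$1$-sequences
except one, $c$, and let $r$ be the identity. The algebra is atomless, so every $b\neq0$ lies in the
points of at least two generic sequences, and Lemma~\ref{lem:worlds} applies. Let
$f\in P_{\sigma\to\sigma}$ be the automorphism induced by flipping all bits. The condition
\[
\exists v.\ \forall p.\ p\,v\leftrightarrow(fp)\,u
\]
says that the flip of $u$ is a world. It fails at exactly one $u$, the flip of $c$. Since
$P_\sigma$ contains no singleton, no term of $\LL$ defines this condition, with any parameters.
\end{example}

\section{Bound worlds prove nothing new, in any logic of the modal cube}
\label{sec:bound}

\begin{theorem}[\tc{BoundConservative}]
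\label{thm:bound}
Let $T$ be a set of sentences, and let $\Lambda$ be any selection from seriality, reflexivity,
symmetry, transitivity and Euclideanness. If $T$, $\Lambda$ and \Bound{} yield a sentence
$\varphi$, then $\varphi$ holds in every $\LL$-general model of $T$ whose frame satisfies $\Lambda$.
\end{theorem}

Adding the missing propositions to a countermodel could change the sentences that hold in it. The
proof therefore keeps all domains and replaces the worlds. The new worlds are chosen so that
whatever $\HH$ says of one of them already follows from a proposition true at it. The atomic case
is the familiar one.

\begin{lemma}
\label{lem:atomic}
Let $\Alg$ be an additive algebraic model in which the join of the atoms is $1$. Then
Lemma~\ref{lem:worlds} applies to a frame with $r$ given by $\prec$, and the resulting model
expands to a hybrid structure that satisfies every $\Comp(\alpha,k)$.
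\end{lemma}

\begin{proof}
Let $W$ be the set of atoms and $U_a=\{b\mid a\leq b\}$. These are points, and $U_a\prec U_{a'}$
means $a\leq\Diamond a'$. Every $b$ is the join of the atoms below it. This gives (i) and, with
additivity, (iii). Let the relation sorts range over the internal relations. Then every formula $A$
of $\HH$ defines an internal relation, with any parameters. This is comprehension at the types
ending in $o$. At those ending in $\sigma$, let $F\bar x$ be the join of the atoms $a$ with
$A(\bar x,a)$.
\end{proof}

\subsection{Labelled forests}

Let $\Alg$ be a countable additive algebraic model. Its internal relations form a Henkin model of
simple type theory, not necessarily with choice. Until the end of Section~\ref{sec:generic} all
combinatorial notions are meant in that model, with functions represented by their graphs and tuples
by one-element relations. A set is \emph{finite} if it belongs to every internal family that contains
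$\emptyset$ and is closed under adding an element. Such a set may be infinite seen from outside,
but induction on it is available for internal properties. If $B$ is finite in this sense, the join
of its atoms is $1$. So assume that $B$ is not finite.

Put $\back b=\bigwedge\{q\mid b\leq\Box q\}$. By additivity $b\leq\Box\back b$, so
$\back b\leq q$ iff $b\leq\Box q$. Hence $\Diamond$ and $\back$ are conjugate in the sense
of~\cite{JT}: $b\wedge\Diamond b'\neq0$ iff $\back b\wedge b'\neq0$. It follows that
\begin{equation}
\label{eq:conj}
b\wedge\Diamond b'\leq\Diamond(b'\wedge\back b),\qquad
b'\wedge\back b\leq\back(b\wedge\Diamond b').
\end{equation}
For the first, let $0\neq x\leq b\wedge\Diamond b'$. Then $\back x$ meets $b'$ and lies below
$\back b$, so $x$ meets $\Diamond(b'\wedge\back b)$. As this holds for all such $x$, the
inequality follows. The second is symmetric.

Call a pair $(b,b')$ of nonzero elements \emph{matched} if $b\leq\Diamond b'$ and
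$b'\leq\back b$. By \eqref{eq:conj},
\begin{equation}
\label{eq:match}
\begin{aligned}
0\neq b\leq\Diamond b'&\quad\text{implies that }(b,\ b'\wedge\back b)\text{ is matched},\\
0\neq b'\leq\back b&\quad\text{implies that }(b\wedge\Diamond b',\ b')\text{ is matched}.
\end{aligned}
\end{equation}

Let $I$ be a second copy of $B$, used only as an infinite supply of \emph{addresses}. A
\emph{condition} $c$ consists of a finite set $V_c\subseteq I$, a forest on $V_c$ with each edge
given one direction, and a nonzero label $\ell_c(a)\in B$ for each $a\in V_c$. It is required that
$(\ell_c(a),\ell_c(a'))$ be matched for each edge from $a$ to $a'$. Write $d\leq c$ if $d$ has all
vertices and edges of $c$ and $\ell_d(a)\leq\ell_c(a)$ on $V_c$. The conditions form an internal
partial order $\PP$.

\begin{lemma}[refinement]
\label{lem:refine}
If $a\in V_c$ and $0\neq b\leq\ell_c(a)$, then some $d\leq c$ on the same forest has
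$\ell_d(a)=b$.
\end{lemma}

\begin{proof}
Relabel $a$ with $b$ and proceed outwards through its component. When the label at the nearer end
of an edge has been shrunk, \eqref{eq:match} shrinks the label at the farther end so that the edge
is matched again. In a forest each vertex is reached along at most one edge, so no label is changed
twice.
\end{proof}

\subsection{The generic worlds}
\label{sec:generic}

Let $\Gamma\subseteq\PP$ be a filter that meets every internal dense set. Every condition lies in
such a \emph{generic} filter, because $\Alg$ is countable. Put $W=I$ and
\[
U_a=\{b\mid \ell_c(a)\leq b\text{ for some }c\in\Gamma\text{ with }a\in V_c\},\qquad
a\,r\,a'\ \text{ iff }\ U_a\prec U_{a'}.
\]

A missing address can be added to any condition as an isolated vertex with any nonzero label. So
each $U_a$ is a proper filter, and (i) of Lemma~\ref{lem:worlds} holds. By Lemma~\ref{lem:refine} a
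label can be shrunk below $b$ or below $\neg b$. A label below the join of an internal set can
likewise be shrunk below a member. So $U_a$ is a point.

If some $c\in\Gamma$ has an edge from $a$ to $a'$, then $U_a\prec U_{a'}$, since the edge is matched
in all extensions of $c$. If $\ell_c(a)\leq\Diamond b$, then by \eqref{eq:match} every $d\leq c$ can
be extended by an edge from $a$ to a new vertex labelled $b\wedge\back\ell_d(a)$. This gives (iii),
and (ii) holds by definition. Lemma~\ref{lem:worlds} thus provides an $\LL$-general model, whose
domains are identified with those of $\Alg$.

The relation sorts are interpreted through names. A \emph{name} of sort $i$ is an address, and a
name of a type $\alpha$ of $\LL$ is an element of $P_\alpha$; these are their own values. A name of
sort $\langle\rho_1,\dots,\rho_n\rangle$ is an internal set $R$ of tuples $(c,z_1,\dots,z_n)$, where
$c\in\PP$ and $z_j$ is a name of sort $\rho_j$. Its value consists of the tuples of values of those
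$\bar z$ for which $(c,\bar z)\in R$ for some $c\in\Gamma$. The names of each sort form an internal
set. Let each relation sort range over the values of its names, and call the resulting structure
$\Alg[\Gamma]$.

Say that $c$ \emph{forces} $A(\bar z)$ if $A$ is true of the values of $\bar z$ in $\Alg[\Gamma]$ for
every generic $\Gamma\ni c$. An internal permutation $\pi$ of $I$ acts on conditions by renaming
vertices; it does not act on labels.

\begin{lemma}
\label{lem:forcing}
Let $A$ be a formula of $\HH$.
\begin{enumerate}
\item[(a)] The relation ``$c$ forces $A(\bar z)$'' is internal, and every instance of $A$ that is
  true in $\Alg[\Gamma]$ is forced by a member of $\Gamma$.
\item[(b)] If the parameters $\bar x$ have types of $\LL$, the $\bar a$ are addresses and $c$
  forces $A(\bar x,\bar a)$, then $\pi c$ forces $A(\bar x,\pi\bar a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
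(a) Let variables range over names. Then $A$ becomes a first-order formula over $\Alg$ with one
further predicate, for $\Gamma$. For $t\,u$ and $u\,r\,v$ this is the definition of $U_a$ and $r$.
The formula $R(\bar z)$ says that some $(c,\bar y)\in R$ has $c\in\Gamma$ and that each $y_j$ has
the same value as $z_j$. At a relation sort, sameness of value is coextension, which is expressed by
recursion on the sort.

For formulas over $\Alg$ and $\Gamma$ both claims follow by the usual simultaneous induction. An
atomic formula of $\Alg$ is forced iff it is true. A condition $c$ forces $d\in\Gamma$ iff all its
extensions are compatible with $d$. It forces $\neg A$ iff no extension forces $A$. It forces a
conjunction or a universal formula iff it forces all conjuncts or instances. These clauses define
internal relations. For the second claim, note that the conditions forcing $A$ or $\neg A$ are
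dense, and so are those forcing all instances of a universal formula or the negation of one.

(b) Let $\pi$ fix the names of types of $\LL$ and act on the other names recursively. The filter
$\pi\Gamma$ is generic, and its point at $\pi a$ is the point of $\Gamma$ at $a$. So $\pi$ induces an
isomorphism from $\Alg[\Gamma]$ to $\Alg[\pi\Gamma]$ that is the identity on every $P_\alpha$.
\end{proof}

\begin{proposition}
\label{prop:generic}
$\Alg[\Gamma]$ is a hybrid structure and satisfies \Bound.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:forcing}(a), a relation defined by $A$ with parameters is the value of the name
$\{(c,\bar z)\mid c\text{ forces }A(\bar z)\}$. So $\Alg[\Gamma]$ is a hybrid structure.

Let all free variables of $A(\bar x,u)$ be displayed, with $\bar x$ of types of $\LL$; parameters
are counted among the $\bar x$. Put
\[
F\bar x=\bigvee\{\ell_c(a)\mid c\in\PP,\ a\in V_c,\ c\text{ forces }A(\bar x,a)\}.
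\]
This is the join of a set that is internal uniformly in $\bar x$, so $F$ lies in the domain of its
type. It remains to show that $A(\bar x,a)$ is true iff $F\bar x\in U_a$.

If it is true, some $c\in\Gamma$ with $a\in V_c$ forces it, and $\ell_c(a)\leq F\bar x$.

Suppose that it is false and yet $F\bar x\in U_a$. Since $U_a$ is a point, there are $c'$ and $a'$
such that $c'$ forces $A(\bar x,a')$ and $\ell_{c'}(a')\in U_a$. Take $c\in\Gamma$ forcing
$\neg A(\bar x,a)$, with $\ell_c(a)\leq\ell_{c'}(a')$. By Lemma~\ref{lem:refine} we may extend $c'$
so that these two labels are equal. Since $I$ is infinite, some permutation sends $a'$ to $a$ and
the other vertices of $c'$ outside $V_c$. By Lemma~\ref{lem:forcing}(b) we may therefore assume that
$a'=a$ and $V_c\cap V_{c'}=\{a\}$. Two forests that share one vertex have a forest as their union.
So $c\cup c'$ is a condition, and it forces both $A(\bar x,a)$ and its negation, a contradiction.

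For a type ending in $o$, apply this to a formula without $u$ and take
$\lambda\bar x.\ F\bar x=\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Suppose that $\varphi$ fails in an $\LL$-general model of $T$ whose frame satisfies $\Lambda$. Regard
its algebraic model as a many-sorted structure, with an operation for each term, and take a countable
elementary substructure $\Alg$. By extensionality this is again an additive algebraic model. In it
$T$ holds and $\varphi$ fails. It also satisfies those of
\[
\Diamond1=1,\quad b\leq\Diamond b,\quad b\leq\Box\Diamond b,\quad
\Diamond\Diamond b\leq\Diamond b,\quad \Diamond b\leq\Box\Diamond b
\]
that correspond to members of $\Lambda$. Lemma~\ref{lem:atomic} or Proposition~\ref{prop:generic}
gives a hybrid structure that satisfies \Bound, has the same true sentences, and has $r$ given by
$\prec$. The first law makes $r$ serial, by (iii). The others make $\prec$ reflexive, symmetric,
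transitive and Euclidean respectively, as in a canonical model. So $T$, $\Lambda$ and \Bound{} do not
yield $\varphi$.
\end{proof}

\section{Free worlds: \texorpdfstring{$k+1$}{k+1} of them prove more than \texorpdfstring{$k$}{k}}
\label{sec:free}

Theorem~\ref{thm:bound} allows no world parameter. The next proposition determines the predicate
types at which one could be allowed. Its ingredients are Gallin's~\cite{Gallin}.

\begin{proposition}
\label{prop:types}
Let $\alpha$ be a predicate type.
\begin{enumerate}
\item[(a)] If $\alpha$ is built from $o$ alone, every hybrid structure satisfies every
  $\Comp(\alpha,k)$.
\item[(b)] Otherwise $\Comp(\alpha,1)$ yields a sentence that $T_0$, \Bound{} and the frame
  conditions of \textsf{S5} do not yield.
\item[(c)] If $\alpha$ ends in $\sigma$, then over $T$ and $\Lambda$ as in
  Theorem~\ref{thm:bound}, $\Comp(\alpha,1)$ yields the same sentences as all schemes of
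  Definition~\ref{def:comp} together.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The domains of the argument types are finite, so every relation on them is a Boolean
combination of equations with parameters.

(b) Let $\Alg$ be the collapsed model over Cohen forcing. By Proposition~\ref{prop:generic} it is
enough to find a consequence of $\Comp(\alpha,1)$ that fails in $\Alg$; the relation $\prec$ is an
equivalence there. If $\alpha$ ends in $\sigma$, the condition $u=w$ puts every singleton into
$P_\sigma$. This gives
$\exists p.\ p\wedge\forall q.\ q\supset\All(p\supset q)$, which fails because $B$ is atomless.

If $\alpha=\alpha_1\to\dots\to\alpha_n\to o$, the condition $(F\bar x)\,w$ gives
\[
\forall F{:}\alpha_1\to\dots\to\alpha_n\to\sigma.\ \exists X{:}\alpha.\ \forall\bar x.\
F\bar x\leftrightarrow X\bar x.
\]
Some $\alpha_j$ contains $e$ or $\sigma$, so $\MM$ has an injection
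$\iota:\omega\to P_{\alpha_j}$. Let $b_l$ be the value of ``bit $l$ is $1$''. Put $F\bar x=b_l$ if
$x_j=\iota(l)$, and $F\bar x=0$ if $x_j$ is not in the range of $\iota$. For any $X$, the value of
$\forall\bar x.\ F\bar x\leftrightarrow X\bar x$ decides every bit and is therefore $0$.

(c) In a structure that satisfies $\Comp(\alpha,1)$ every world lies in an atom. Apply
Lemma~\ref{lem:atomic}. The conditions in $\Lambda$ are preserved as in the proof of
Theorem~\ref{thm:bound}.
\end{proof}

For sets of individuals the analogue of (c) fails at every level.

\begin{theorem}[\tc{FreeHierarchy}]
\label{thm:hierarchy}
For every $k\geq0$, the scheme $\Comp(e\to o,k+1)$ yields a sentence that $\Comp(e\to o,k)$ does
not yield, even together with \Bound, $T_0$ and the frame conditions of \textsf{S5}.
\end{theorem}

The case $k=0$ is Proposition~\ref{prop:types}(b). Let $m=k+1\geq2$. The sentence will say that $m$
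closed unbounded sets have a common element, even if they are found at $m$ different worlds.
Precisely, $\tc{Club}_m$ is the universal closure of the implication whose premisses are:
\begin{enumerate}
\item $0:e$ and $s:e\to e$ satisfy Peano's axioms, with induction for all $X:e\to o$, and
  $\langle\cdot,\cdot\rangle:e\to e\to e$ is injective on pairs;
\item $<$ well-orders a nonempty set $\Omega:(e\to o)\to o$, and every sequence $t:e\to e\to o$ of
  members of $\Omega$ has an upper bound in $\Omega$;
\item for $j=1,\dots,m$: $q_j\neq\bot$ and
  $\All(q_j\supset C_j\text{ is a closed unbounded subset of }\Omega)$, where
  $C_j:(e\to o)\to\sigma$;
\end{enumerate}
and whose conclusion is that some $\xi\in\Omega$ has $(q_j\wedge C_j\xi)\neq\bot$ for all $j$. Here
$<$ takes values in $o$. \emph{Unbounded} means that every element of $\Omega$ lies strictly below a
member. \emph{Closed} means that a non-minimal $\xi$ is a member if there are members strictly
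between $\eta$ and $\xi$ for all $\eta<\xi$. All of this is written in $\LL$.

\begin{lemma}
\label{lem:club}
$\Comp(e\to o,m)$ yields $\tc{Club}_m$.
\end{lemma}

\begin{proof}
Assume the premisses and choose worlds $w_j\in q_j$. For $\xi\in\Omega$, the extension of $C_j$ at
$w_j$ has a least member above $\xi$. To see this, let $b\in P_\sigma$ be the proposition that $C_j$
has members above $\xi$ but no least one. If $b$ were nonempty, the internal set
$\{\eta>\xi\mid b\cap C_j\eta\neq\emptyset\}$ would have a least element $\eta$. At a world of
$b\cap C_j\eta$ that element would be the least member above $\xi$, which is absurd.

Let $f(\xi)$ be the greatest of these $m$ least members. The function $f$ is definable in $\HH$
with the world parameters $w_1,\dots,w_m$. Call $t\in P_{e\to e\to o}$ a \emph{run up to $n$} if
$t\,0=\min\Omega$ and $t(s\,l)=f(t\,l)$ for all $l$ below $n$. Consider the set of those $n$ for
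which a run up to $n$ exists and any two such runs agree up to $n$. By $\Comp(e\to o,m)$ this set is
internal. It contains $0$ and is closed under $s$, since a term of $\LL$ can change a sequence at one
argument. So it contains every individual. Let $\xi_n$ be the common value at $n$.

By $\Comp(e\to o,m)$ again, $\{\langle n,l\rangle\mid l\in\xi_n\}$ is internal, and hence so is the
sequence $(\xi_n)$. It is strictly increasing and has a supremum $\xi\in\Omega$. At $w_j$ each
interval $(\xi_n,\xi_{sn}]$ contains a member of $C_j$. By closure, $w_j\in C_j\xi$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
It remains to refute $\tc{Club}_m$ in a structure for the weaker scheme.

\emph{The algebra.} In $\MM$, partition $\omega_1$ into stationary sets
$S_1,\dots,S_m$~\cite[Ch.~8]{Jech}. Let $\CC_j$ consist of the nonempty countable closed subsets of
$\omega_1$ that avoid $S_j$, ordered by end-extension. The union of a generic filter on $\CC_j$ is a
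closed unbounded subset of $\omega_1$ that avoids $S_j$~\cite{BHK}. Let $\Alg$ be the collapsed
model over the disjoint union of $\CC_1,\dots,\CC_m$.

Identify $\omega_1$ with a set $\Omega$ of subsets of $\omega$. Let $q_j$ be the $j$th summand, and
let $C_j\xi$ be the join of the conditions of $\CC_j$ that contain $\xi$. The premisses of
$\tc{Club}_m$ hold. But every $\xi$ lies in some $S_j$, and then $C_j\xi=0$. So $\tc{Club}_m$ fails.

The following is true, and hence true in $\MM$:
\begin{equation}
\label{eq:dist}
\text{for $1\leq n\leq k$, countably many dense open subsets of $(B\setminus\{0\})^n$ have dense
intersection.}
\end{equation}
It suffices to show this for each product $\CC_{j_1}\times\dots\times\CC_{j_n}$. Since $n<m$, some
index $j$ is not among $j_1,\dots,j_n$. Take a countable elementary submodel of a large $H_\theta$
that contains the product, the dense sets and a given condition, and whose intersection $\delta$ with
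$\omega_1$ lies in $S_j$. This is possible because $S_j$ is stationary. Below the given condition
choose a descending sequence of conditions of the submodel that meets all the dense sets and whose
maxima tend to $\delta$ in each coordinate. Take the union in each coordinate and add $\delta$. The
result is a condition, because $\delta$ lies in none of $S_{j_1},\dots,S_{j_n}$, and it lies in all
the dense open sets.

\emph{The worlds.} Carry out the construction of Section~\ref{sec:generic} for $\Alg$, using only
conditions without edges. Edges were needed only for (iii), which is now trivial, $\Diamond$ being
the identity. The proofs of Lemma~\ref{lem:forcing} and Proposition~\ref{prop:generic} are unchanged.
So $\Alg[\Gamma]$ satisfies \Bound{} and $T_0$, its relation is an equivalence, and $\tc{Club}_m$
fails in it.

\emph{Comprehension.} Let $A(x)$, with $x:e$, have parameters of types of $\LL$ and the distinct
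world parameters $\bar a=a_1,\dots,a_n$, where $1\leq n\leq k$. Suppose that $c$ has the $\bar a$
among its vertices and forces $A(x)$, or its negation. Then its restriction $c_0$ to $\bar a$ forces
the same. Otherwise some $d\leq c_0$ forces the opposite. Choose $\pi$ fixing $\bar a$ and moving
the other vertices of $c$ outside $V_d$. Then $\pi c$ and $d$ are compatible, against
Lemma~\ref{lem:forcing}(b).

So for each individual $x$, the tuples of labels for $\bar a$ that decide $A(x)$ form a dense open
subset of $(B\setminus\{0\})^n$. By Lemma~\ref{lem:forcing}(a) the sequence of these sets lies in
$\MM$. By \eqref{eq:dist} and genericity, a single $c\in\Gamma$ decides $A(x)$ for all $x$. The set
defined by $A$ is then $\{x\mid c\text{ forces }A(x)\}$, which is internal.
\end{proof}

\begin{corollary}
\label{cor:nfa}
No finite set of sentences yields exactly the sentences that \Bound{} and all the schemes
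$\Comp(e\to o,k)$ yield together.
\end{corollary}

\begin{proof}
By compactness such a set would follow from \Bound{} and a single $\Comp(e\to o,k)$. These would
then yield the sentence of Theorem~\ref{thm:hierarchy} for that $k$.
\end{proof}

\section{On confluent frames, bound worlds prove a new sentence}
\label{sec:conf}

A frame is \emph{confluent} if any two successors of a world have a common successor. The frames of
\textsf{S4.2} are the confluent preorders. For $S:e\to e\to o$ and $\psi:e\to\sigma$ put
\[
\mathit{Ser}\,\psi=(\exists x.\ \psi x)\wedge\forall x.\ \psi x\supset\exists y.\ Sxy\wedge\psi y,
\]
and let \tc{Thread} be the universal closure, in $q_1$, $q_2$, $S$ and $\psi$, of
\[
\bigl(\Diamond q_1\wedge\Diamond q_2\wedge\All\,\mathit{Ser}\,\psi\bigr)\supset
\exists\chi.\ \mathit{Ser}\,\chi\wedge
\forall x.\ \chi x\supset\bigl(\Diamond(q_1\wedge\Diamond\psi x)\wedge
\Diamond(q_2\wedge\Diamond\psi x)\bigr).
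\]

\begin{theorem}[\tc{BoundConfluent}]
\label{thm:conf}
\leavevmode
\begin{enumerate}
\item[(a)] Confluence and one instance of \Bound{} yield \tc{Thread}.
\item[(b)] \tc{Thread} fails in an $\LL$-general model of \tc{AC} whose frame is a confluent
  partial order.
\end{enumerate}
Hence Theorem~\ref{thm:bound} is false for the frame conditions of \textsf{S4.2}, with $T$ empty or
$T=\tc{AC}$.
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\chi x$ be true at $u$ iff
\[
\exists v_1\,v_2\,v.\ u\,r\,v_1\wedge q_1v_1\wedge v_1\,r\,v\ \wedge\
u\,r\,v_2\wedge q_2v_2\wedge v_2\,r\,v\ \wedge\ (\psi x)\,v.
\]
At a world where the antecedent is true, confluence supplies at least one such configuration
$v_1,v_2,v$. The extension of $\chi$ there is thus the union of a nonempty family of extensions of
$\psi$, and such a union inherits $\mathit{Ser}$. The last conjunct is immediate.
\end{proof}

For (b), the extensions of $\psi$ will be trees. A world will see two trees whose intersection is
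well-founded as far as $\LL$ can tell. Seen from outside, the intersection will still contain a
generic tree, which serves as the common successor.

\subsection{The algebra}

Work in $\MM$, and let $N$ be a nonstandard natural number. The individuals are the finite
sequences of natural numbers, called \emph{nodes}. A \emph{tree} is a set of nodes that contains the
empty sequence and is closed under initial segments. There are two kinds of conditions, both
ordered by reverse inclusion.

A \emph{marking} maps a finite tree to $\{+,\times\}$. The root is marked $+$, and a child of a node
marked $\times$ is marked $\times$.

A \emph{ranking} maps a finite tree containing $\langle1\rangle$ and $\langle2\rangle$ to the
ordinals $\leq\omega\cdot N$ and three further symbols $\mathsf a_1,\mathsf a_2,\times$. The root has
value $\omega\cdot N$, and $\langle j\rangle$ has value $\mathsf a_j$ for $j=1,2$. The values of
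children are restricted as follows:
\[
\begin{array}{l|l}
\text{value of a node}&\text{values allowed for its children}\\\hline
\text{an ordinal }\gamma&\text{an ordinal below }\gamma,\ \mathsf a_1,\ \mathsf a_2,\ \times\\
\mathsf a_j&\mathsf a_j,\ \times\\
\times&\times
\end{array}
\]
Let $B$ be the regular open algebra of the disjoint union of the two orders.

For a finite set $E$ of nonempty nodes, define three maps on conditions whose domain contains $E$.
Each produces a marking with the same domain. On rankings, $f_{j,E}$ ($j=1,2$) marks $+$ the nodes
that have an ordinal value or the value $\mathsf a_j$ and have no initial segment in $E$. On
markings, $f_{+,E}$ marks $+$ the nodes that were marked $+$ and have no initial segment in $E$. A
node counts as an initial segment of itself. Let $\mathcal F$ consist of all these maps and the
identity on rankings. Define $\Diamond b$ as the regular open hull of the open set
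\[
\{c\mid f(c)\text{ is defined and lies in }b\text{ for some }f\in\mathcal F\}.
\]
Section~\ref{sec:ground} turns this into an algebraic model of \tc{AC}, with the signature
interpreted arbitrarily.

Every marking $s\supseteq f_{j,E}(c)$ equals $f_{j,E}(c')$ for some $c'\supseteq c$. To obtain $c'$,
give the new nodes marked $+$ the value $\mathsf a_j$ and the other new nodes the value $\times$.
The parent of a node marked $+$ is marked $+$, so its value is an ordinal or $\mathsf a_j$, and $c'$
is a ranking. No node marked $+$ has an initial segment in $E$, since $s$ marks $E$ with $\times$.
The same argument works for $f_{+,E}$, with $+$ for $\mathsf a_j$. So preimages of dense sets under
members of $\mathcal F$ are dense.

Now step outside $\MM$. Identify a generic filter with its union, a function on all nodes of $\MM$.
This is a \emph{generic ranking} or a generic marking. The latter is identified with its set of
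nodes marked $+$, a \emph{generic tree}. Write $U_w$ for the point of a generic $w$. The maps of
$\mathcal F$ apply to these total functions by the same rules, and by the last paragraph they
preserve genericity. The definition of $\Diamond$ gives
\begin{equation}
\label{eq:dia}
\Diamond b\in U_w\quad\text{iff}\quad b\in U_{f(w)}\text{ for some }f\in\mathcal F\text{ that
applies to }w.
\end{equation}
Write $Z-E$ for $f_{+,E}(Z)$ and call it a \emph{pruning} of $Z$. For a generic ranking $g$ put
$Z_j^g=f_{j,\emptyset}(g)$, so that $f_{j,E}(g)=Z_j^g-E$. The intersection $Z_1^g\cap Z_2^g$ consists
of the nodes with an ordinal value.

\begin{lemma}
\label{lem:common}
For every generic ranking $g$ there is a generic tree $Z_*^g\subseteq Z_1^g\cap Z_2^g$.
\end{lemma}

\begin{proof}
List the dense sets of markings of $\MM$ as $D_0,D_1,\dots$, indexed by the standard natural
numbers. We construct markings $s_0\subseteq s_1\subseteq\cdots$ with $s_{n+1}\in D_n$, such that
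every node marked $+$ by $s_n$ has an ordinal value $\geq\omega\cdot(N-n)$ under $g$. Their union is
the required tree. Let $s_0$ mark the root only.

Given $s_n$, note that $N-n>0$, since $N$ is nonstandard. Put $\gamma=\omega\cdot(N-n-1)$, and take a
ranking $c_0\subseteq g$ whose domain contains that of $s_n$. Call a ranking \emph{good} if, for some
$s\supseteq s_n$ in $D_n$, it gives ordinal values $\geq\gamma$ to all nodes that $s$ marks $+$. The
set of good rankings lies in $\MM$. It suffices to show that it is dense below $c_0$, for then $g$
extends a good ranking, which supplies $s_{n+1}$.

Let $c\supseteq c_0$. Extend $s_n$ to the domain of $c$ by marking all additional nodes $\times$, and
extend the result to some $s\in D_n$. Let $l$ bound the lengths $|x|$ of the nodes of $s$. Extend $c$
to the domain of $s$: a new node $x$ receives $\gamma+(l-|x|)$ if $s$ marks it $+$, and $\times$
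otherwise. The parent of a new node marked $+$ is either new, with a greater ordinal value, or is
marked $+$ by $s_n$, with a value $\geq\gamma+\omega$. So the extension is a ranking, and it is good.
\end{proof}

\subsection{The frame}

\begin{proof}[Proof of Theorem~\ref{thm:conf}(b)]
The frame is a disjoint union of components. For each generic tree $Z$, one component consists of
the prunings of $Z$. For each generic ranking $g$, one component consists of $g$ and the prunings of
$Z_1^g$, $Z_2^g$ and $Z_*^g$. A tree sees its subsets in its component, and $g$ sees its whole
component. This is a partial order. It is confluent, because prunings by $E$ and by $E'$ in the same
component both see $Z-(E\cup E')$, respectively $Z_*^g-(E\cup E')$.

We check the hypotheses of Lemma~\ref{lem:worlds}. Every generic tree or ranking occurs as a world,
which gives (i). Every world $w$ sees $f(w)$ for each $f\in\mathcal F$ that applies to it, so
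\eqref{eq:dia} gives (iii). For (ii), the case of a ranking that sees itself is covered by the
identity map. Otherwise $w$ sees a tree $Z'$. Let $b\in U_{Z'}$, choose a marking $s\in b$ that $Z'$
extends, and let $E$ be the set of nodes it marks $\times$. If $w$ is a tree, then $Z'\subseteq w$, and
$w-E$ extends $s$. If $w$ is a ranking, then $Z'\subseteq Z_j^w$ for some $j$, and $Z_j^w-E$ extends
$s$. In both cases $\Diamond b\in U_w$ by \eqref{eq:dia}. We obtain an $\LL$-general model of \tc{AC}
on this frame.

Let $Sxy$ say that $y$ is a child of $x$. Let $q_j$ be true at exactly the trees that contain
$\langle j\rangle$. Let $\psi x$ be true at all rankings and at the trees that contain $x$. These
objects are defined by open sets in $\MM$, uniformly in $x$, so they lie in the domains. By density
every node of a generic tree has a child in it, so $\mathit{Ser}\,\psi$ is true everywhere. A ranking
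$g$ sees $Z_j^g$, where $q_j$ is true. So the antecedent of \tc{Thread} is true at every ranking.

The trees $Z_{3-j}^g$ and $Z_*^g$ omit $\langle j\rangle$. So a successor of $g$ at which $q_j$ is true
is a pruning of $Z_j^g$, and $\Diamond(q_j\wedge\Diamond\psi x)$ at $g$ implies $x\in Z_j^g$. If this
formula is true at $g$ for both $j$, then $g(x)$ is an ordinal.

Suppose that $\chi$ witnesses the consequent at some ranking. Let $b\in B$ be the proposition true at
exactly the rankings at which $\chi$ witnesses it. Let $[x,\gamma]\in B$ be true at the rankings that
give $x$ the value $\gamma$. The set
\[
\{\gamma\leq\omega\cdot N\mid b\wedge\chi x\wedge[x,\gamma]\neq0\text{ for some node }x\}
\]
is nonempty and lies in $\MM$. So it has a least element $\gamma$. Take a corresponding $x$ and a
world $g$ in $b\wedge\chi x\wedge[x,\gamma]$. By $\mathit{Ser}\,\chi$, some child $y$ of $x$ has
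$\chi$ at $g$. Then $g(y)$ is an ordinal below $\gamma$ and belongs to the same set, a contradiction.
\end{proof}

\section{Discussion}

\subsection{What the results say about the criterion}

The detector of~\cite[App.~A]{PWN} has five flags. Three of them, \textsc{nominal},
\textsc{access} and \textsc{worldq}, record devices that the conditions of \Bound{} use freely. By
Theorem~\ref{thm:bound} these devices add no sentence in the logics used for the ontological
argument. What makes the nominal $\lambda u.\ u=w$ prove something new is its free variable, which
the flag \textsc{rigid} records. By Theorem~\ref{thm:conf}, a certificate relaxed in this way has to
take the frame postulates into account.

A test for free worlds has to be applied wherever a term is used as an element of a domain, nested
positions included. The term $\lambda u.\ \Pos(\lambda x\,v.\ v=u)\,u$ is closed, but the argument of
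$\Pos$ is not, and the body is not a formula of $\HH$. The test must also cover sets of individuals.
The hypothesis of the soundness proposition in~\cite[Sect.~8.3]{PWN} covers them, while the list of
types in~\cite[Def.~1]{PWN} does not. Theorem~\ref{thm:hierarchy} and Corollary~\ref{cor:nfa} show
that this difference matters.

Of the terms flagged \textsc{foreign}, bound relations on worlds are covered by
Theorem~\ref{thm:bound}. A choice operator $\varepsilon$ on worlds cannot be added. The condition
$u=\varepsilon p$ would put an atom below every nonempty proposition $p$, and the complement of the
union of the atoms would then be empty.

\subsection{The place of this work}
\label{sec:place}

The closest result is the soundness proposition of~\cite{PWN}, with its separating sentence. As
reported in~\cite[Sect.~8.8]{PWN}, Lindheim has added a complete calculus for the $\LL$-general
models and a separating model of variant~2. The use of the identity relation in
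Section~\ref{sec:ground} follows that model. General models for propositional quantifiers and the
axiom of atoms are Fine's~\cite{Fine}. Gallin~\cite{Gallin} relates atoms to extensional
comprehension and proves independence with Boolean-valued models. Lemmas~\ref{lem:worlds}
and~\ref{lem:atomic} and Proposition~\ref{prop:types} adapt those ideas.

Zimmermann~\cite{Zimmermann} translates terms with bound world variables into Montague's intensional
logic, and ten Cate~\cite{tenCate} expresses hybrid sentences by propositional quantifiers over all
sets of worlds. These are definability results. By Example~\ref{ex:notdef}, definability fails over
$\LL$-general models, and Theorem~\ref{thm:bound} shows that conservativity survives. For
conservativity questions about nominals and converse modalities over propositional logics, see
Holliday and Litak~\cite{HL}.

The tools come from set theory. Generic predicates and the argument by symmetry are those of Cohen
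and Feferman~\cite{Feferman}. The orders $\CC_j$ and the argument for \eqref{eq:dist} are those of
Baumgartner, Harrington and Kleinberg~\cite{BHK}. Families of generic objects that can be combined
in some groupings and not in others go back to Mostowski; see~\cite{Blockchains}. Descending through
an order that only appears well-founded is a standard device~\cite{Harrison}.

That confluence behaves badly with constant domains is known from the incompleteness of first-order
\textsf{S4.2} with the Barcan formula~\cite{SS,Cresswell}, which suggested the two diamonds in
\tc{Thread}. That result compares a modal axiom with a frame condition. In Theorem~\ref{thm:conf} the
frame condition holds on both sides, and only comprehension differs. For propositional formulas, the
shallow embeddings agree with the calculus of \textsf{S4.2}~\cite{BP}.

\subsection{What stays open}

Three questions are not settled here. The first is which first-order frame conditions satisfy
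Theorem~\ref{thm:bound}; density is a natural next case. The second is how much longer a derivation
becomes when \Bound{} is eliminated, since the proof above is semantic. The third concerns types
ending in $e$, which Definition~\ref{def:comp} leaves aside and where a description operator would
have to be taken into account.

\section{Verification}

The proofs above are carried out on paper, in ZFC. They have not been checked in a proof assistant.
The theorems concern the comprehension schemes of Definition~\ref{def:comp}. No relaxed detector has
been implemented, and the remarks on the existing detectors rest on their description in~\cite{PWN}.

\begin{thebibliography}{99}
\small

\bibitem{BHK}
J.~E. Baumgartner, L.~A. Harrington and E.~M. Kleinberg.
Adding a closed unbounded set.
\emph{Journal of Symbolic Logic}, 41:481--482, 1976.

\bibitem{PWN}
C. Benzm\"uller.
Proofs without nominals: G\"odel's ontological argument, its shallow embedding, and the open
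questions of the \emph{Monatshefte} Notes.
arXiv:2609.36279, 2026.

\bibitem{BP}
C. Benzm\"uller and L. Pasetto.
Sound and complete calculi for deep and shallow embeddings of modal logics in HOL.
arXiv:2612.08781, 2026.

\bibitem{Notes}
C. Benzm\"uller and D. Scott.
Notes on G\"odel's and Scott's variants of the ontological argument.
\emph{Monatshefte f\"ur Mathematik}, 208:569--611, 2025.

\bibitem{Cresswell}
M.~J. Cresswell.
Incompleteness and the Barcan formula.
\emph{Journal of Philosophical Logic}, 24:379--403, 1995.

\bibitem{Feferman}
S. Feferman.
Some applications of the notions of forcing and generic sets.
\emph{Fundamenta Mathematicae}, 56:325--345, 1965.

\bibitem{Fine}
K. Fine.
Propositional quantifiers in modal logic.
\emph{Theoria}, 36:336--346, 1970.

\bibitem{Gallin}
D. Gallin.
\emph{Intensional and Higher-Order Modal Logic}.
North-Holland, 1975.

\bibitem{Blockchains}
M.~E. Habi\v{c}, J.~D. Hamkins, L.~D. Klausner, J. Verner and K.~J. Williams.
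Set-theoretic blockchains.
\emph{Archive for Mathematical Logic}, 58:965--997, 2019.

\bibitem{Harrison}
J. Harrison.
Recursive pseudo-well-orderings.
\emph{Transactions of the American Mathematical Society}, 131:526--543, 1968.

\bibitem{HL}
W.~H. Holliday and T. Litak.
Complete additivity and modal incompleteness.
\emph{Review of Symbolic Logic}, 12:487--535, 2019.

\bibitem{Jech}
T. Jech.
\emph{Set Theory}.
Third Millennium edition, Springer, 2003.

\bibitem{JT}
B. J\'onsson and A. Tarski.
Boolean algebras with operators. Part I.
\emph{American Journal of Mathematics}, 73:891--939, 1951.

\bibitem{SS}
V. Shehtman and D. Skvortsov.
Semantics of non-classical first order predicate logics.
In P. Petkov, editor, \emph{Mathematical Logic}, pages 105--116. Plenum, 1990.

\bibitem{tenCate}
B. ten Cate.
Expressivity of second order propositional modal logic.
\emph{Journal of Philosophical Logic}, 35:209--223, 2006.

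\bibitem{Zimmermann}
T.~E. Zimmermann.
Intensional logic and two-sorted type theory.
\emph{Journal of Symbolic Logic}, 54:65--77, 1989.

\end{thebibliography}

\end{document}
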